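# A Short Convergence Proof for a Nonsmooth Newton Method in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Li and Sun says that their nonsmooth Newton method is locally quadratically convergent when the Hessian of the Lagrangian is positive semidefinite and two particular Newton matrices are nonsingular at the solution. We give an elementary, self-contained proof. A null vector of any Newton matrix at the solution splits into null vectors of the two particular ones, and the linearization error of the projection is bounded through one scalar inequality. The quadratic rate needs second derivatives that are Lipschitz at the solution. This condition is tacit in the original statement, and an example shows that it cannot be omitted.

**Key words** nonlinear semidefinite programming, nonsmooth Newton method, nonsingularity, quadratic convergence

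Let $S^n$ be the space of real symmetric $n\times n$ matrices, and let $f:S^n\to\mathbf R$ and $g:S^n\to\mathbf R^m$ be twice Fréchet differentiable. The KKT points $Y=(X,\lambda,S)$ of the problem

$$\min_{X\in S^n} f(X)\quad\text{s.t.}\quad g(X)=0,\ X\succeq0 \tag{1}$$

are the zeros of

$$\Theta(Y)=\begin{pmatrix}G(Y)\\ P(X-S)-X\end{pmatrix},\qquad G(Y)=\begin{pmatrix}Df(X)+\sum_{r=1}^m\lambda_rDg_r(X)-S\\ g(X)\end{pmatrix}, \tag{2}$$

where $P$ is the projection onto the positive semidefinite cone. With $t^\pm=\max(\pm t,0)$, the map $P$ replaces each eigenvalue $t$ by $t^+$. Matrices carry the trace inner product and the Frobenius norm, and product spaces carry the resulting Euclidean norm. We also write $\preceq$ for the semidefinite order on self-adjoint operators on $S^n$.

Li and Sun [1, Theorem 1] reduce the local quadratic convergence of Newton's method for (2), at a solution with positive semidefinite Lagrangian Hessian, to the nonsingularity of two matrices. Their proof converts this hypothesis into nondegeneracy conditions by two lemmas from [2]. It then analyses the Newton system block by block, following Flegel and Kanzow [3], and ends by quoting semismooth Newton theory.

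For linear problems, the two matrices were used by Chan and Sun [4], who pass through primal and dual constraint nondegeneracy. D. Sun [5] derived the nonsingularity of all generalized Jacobians from constraint nondegeneracy and the strong second order sufficient condition. Feng, Ding and Li [6] study the two matrices separately, and Lin, Luo and Zhou [7, Section 3.3] give a recent concise treatment of nonsingularity. The papers [5–7] also allow indefinite Hessians, which we do not consider. In all of this work nonsingularity is reached through constraint qualifications and second order conditions, and quadratic rates rest on a separate theorem, the strong semismoothness of $P$, due to D. Sun and J. Sun [8].

Our aim is to shorten both parts of this route. Lemma 1 passes directly from the two given matrices to all the others, without tangent cones, nondegeneracy conditions or block decompositions. Lemma 2 replaces the appeal to [8] by an explicit global inequality, proved from the spectral theorem and the Cauchy–Schwarz inequality. We have not found the splitting in Lemma 1 or the explicit bound of Lemma 2 in the literature.

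The remaining ideas are known. The sign argument that opens Lemma 1 is used in [4, 5, 7] and, entrywise, in [1]. Lemma 2 draws on the classical use of divided differences for matrix functions and on the eigenvector identity behind the Davis–Kahan bounds [9]. That identity is applied to first order estimates for $P$ in [10]. The final Newton estimate is the standard one of [11, 12]. Everything needed for Theorem 1 is proved below.

## 1 The Nonsmooth Newton Method

For $Q\in S^n$, choose orthonormal eigenvectors $u_1,\dots,u_n$ with eigenvalues $q_1,\dots,q_n$, and numbers $\tau_{ij}$ such that

$$\tau_{ij}=\tau_{ji}\in[0,1],\qquad \tau_{ij}\,(q_i^++q_j^-)=q_i^+\qquad(1\le i,j\le n). \tag{3}$$

These data define a linear operator $T$ on $S^n$ by

$$u_i^{\mathrm T}(TH)u_j=\tau_{ij}\,u_i^{\mathrm T}Hu_j. \tag{4}$$

Let $\mathcal J(Q)$ be the set of all operators obtained in this way. For $q_i\ge q_j$, condition (3) says that

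$$\tau_{ij}=\begin{cases}1,& q_i>0,\ q_j\ge0,\\ q_i/(q_i-q_j),& q_i>0>q_j,\\ 0,& q_i\le 0,\ q_j<0,\end{cases}$$

and it leaves $\tau_{ij}\in[0,1]$ free when $q_i=q_j=0$. Setting all free entries to $0$ gives an operator $T_0(Q)$, and setting them all to $1$ gives $T_1(Q)$. The 4-tensors in [1, formula (7)] act on $S^n$ as operators (4) with free entries in $\{0,1\}$. Thus $\mathcal J(Q)$ contains every choice allowed in the algorithm of [1].

**Proposition 1** *Let $Q\in S^n$.*

*(a) $TQ=P(Q)$ for all $T\in\mathcal J(Q)$.*

*(b) $T_0(Q)$ and $T_1(Q)$ do not depend on the eigenvectors chosen. Each $T\in\mathcal J(Q)$ is self-adjoint, and $0\preceq T_0(Q)\preceq T\preceq T_1(Q)\preceq I$.*

*(c) If $Q^\nu\to Q$ and $T^\nu\in\mathcal J(Q^\nu)$, then a subsequence of $(T^\nu)$ converges to an element of $\mathcal J(Q)$.*

**Proof** (a) The matrix $Q$ is diagonal in the basis $(u_i)$, and $\tau_{ii}q_i=q_i^+$.

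(b) For $T_0(Q)$ and $T_1(Q)$, the number $\tau_{ij}$ is a function $\tau(q_i,q_j)$ of the eigenvalues. These operators therefore have the form $H\mapsto\sum_{a,b}\tau(a,b)\Pi_aH\Pi_b$, where the $\Pi_a$ are the spectral projectors of $Q$. So we may compute them in the basis used for $T$, and the rest follows from $\langle H',TH\rangle=\sum_{i,j}\tau_{ij}(u_i^{\mathrm T}H'u_j)(u_i^{\mathrm T}Hu_j)$.

(c) The data $u_i^\nu,q_i^\nu,\tau_{ij}^\nu$ are bounded, and their defining conditions are preserved under limits. □

At $Y=(X,\lambda,S)$, let $\Omega=D^2f(X)+\sum_r\lambda_rD^2g_r(X)$ be the Hessian of the Lagrangian, a self-adjoint operator on $S^n$. Let $A\mu=\sum_r\mu_rDg_r(X)$, with adjoint $A^{\mathrm T}$. The Newton operator on $S^n\times\mathbf R^m\times S^n$ is

$$\Phi(Y,T)(H,\mu,K)=\begin{pmatrix}\Omega H+A\mu-K\\ A^{\mathrm T}H\\ T(H-K)-H\end{pmatrix}. \tag{5}$$

Its first two rows are $DG(Y)$. In coordinates, (5) is the matrix in [1, (9)]. Eliminating $K$ by the first row gives the matrix [1, (10)], so one is nonsingular exactly when the other is.

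**Algorithm 1** Start from $Y^0$, a tolerance $\varepsilon\ge0$ and $k=0$.

(S.1) Terminate if $\|\Theta(Y^k)\|\le\varepsilon$.

(S.2) Take any $T^k\in\mathcal J(X^k-S^k)$ and solve $\Phi(Y^k,T^k)(Y^{k+1}-Y^k)=-\Theta(Y^k)$ for $Y^{k+1}$.

(S.3) Increase $k$ by one and return to (S.1).

## 2 Convergence Analysis

Fix a zero $Y^*=(X^*,\lambda^*,S^*)$ of $\Theta$ and put $Q^*=X^*-S^*$, so that $P(Q^*)=X^*$. Write $T_0^*=T_0(Q^*)$ and $T_1^*=T_1(Q^*)$. From now on $\Omega$ and $A$ are evaluated at $Y^*$.

The first lemma uses only the following fact: if $M\succeq0$ and $\langle z,Mz\rangle\le0$, then $Mz=0$.

**Lemma 1** *Suppose that $\Omega\succeq0$ and that $\Phi(Y^*,T_0^*)$ and $\Phi(Y^*,T_1^*)$ are nonsingular. Then $\Phi(Y^*,T)$ is nonsingular for every self-adjoint $T$ with $T_0^*\preceq T\preceq T_1^*$.*

**Proof** Let $\Phi(Y^*,T)(H,\mu,K)=0$ and put $Z=H-K$. The third row gives $H=TZ$ and $K=(T-I)Z$. Pairing the first row with $H$ and using the second, we get

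$$\langle H,\Omega H\rangle+\langle Z,(T-T^2)Z\rangle=0.$$

Both $\Omega$ and $T-T^2$ are positive semidefinite, so $\Omega H=0$ and $(T-T^2)Z=0$. The latter says that $(I-T)H=0$ and $TK=0$. Since $0\preceq I-T_1^*\preceq I-T$ and $0\preceq T_0^*\preceq T$, it follows that $T_1^*H=H$ and $T_0^*K=0$. Hence

$$\Phi(Y^*,T_1^*)(H,0,0)=0,\qquad \Phi(Y^*,T_0^*)(0,\mu,K)=0,$$

and so $(H,\mu,K)=0$. □

Let $\delta$ be the smallest absolute value of a nonzero eigenvalue of $Q^*$, with $\delta=1$ if $Q^*=0$. The second lemma holds for an arbitrary $Q^*\in S^n$.

**Lemma 2** *For all $Q\in S^n$ and $T\in\mathcal J(Q)$,*

$$\|P(Q^*)-TQ^*\|\le\frac{\|Q-Q^*\|^2}{\delta}. \tag{6}$$

**Proof** Put $R=P(Q^*)-TQ^*$ and $E=Q-Q^*$, and take the data (3) that define $T$. Fix $i,j$ with $a:=q_i\ge b:=q_j$. Write $\tau=\tau_{ij}$ and $d=a^++b^-$, so that $\tau d=a^+$ and $(1-\tau)d=b^-$. Let $c=a^+b^-/d$ if $d\ge\delta$ and $c=0$ otherwise, and define

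$$\psi(t)=t^+-\tau t-c=(1-\tau)t^++\tau t^--c.$$

Since $c=0$ when $i=j$, we have $c\,u_i^{\mathrm T}u_j=0$. Therefore $u_i^{\mathrm T}Ru_j=u_i^{\mathrm T}\psi(Q^*)u_j$. We claim that

$$\delta\,|\psi(t)|\le|t-a|\,|t-b|\qquad\text{for each eigenvalue }t\text{ of }Q^*. \tag{7}$$

If $d\ge\delta$, this follows from $d\,\psi(t)=-(t^+-a^+)(t^--b^-)$, because $t\mapsto t^\pm$ are 1-Lipschitz. If $d<\delta$, then $\psi(t)=0$ except in two cases:

- $t\ge\delta$ and $\tau<1$. Then $b\le0$, so $\delta\le t-b$, and $0<\psi(t)=t-\tau t\le t-\tau d\le t-a$.
- $t\le-\delta$ and $\tau>0$. Then $a\ge0$, so $\delta\le a-t$, and $0<\psi(t)=\tau|t|\le|t|-(1-\tau)d\le b-t$.

This proves (7). Now write $Q^*=\sum_lt_lv_lv_l^{\mathrm T}$ with orthonormal $v_l$. From (7) and the identity $v_l^{\mathrm T}Eu_i=(q_i-t_l)\,v_l^{\mathrm T}u_i$ we obtain

$$\delta\,|u_i^{\mathrm T}Ru_j|\le\sum_l\delta\,|\psi(t_l)|\,|v_l^{\mathrm T}u_i|\,|v_l^{\mathrm T}u_j|\le\sum_l|v_l^{\mathrm T}Eu_i|\,|v_l^{\mathrm T}Eu_j|\le\|Eu_i\|\,\|Eu_j\|.$$

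Both ends are symmetric in $i$ and $j$, so the bound holds for all pairs. Squaring and summing gives $\delta^2\|R\|^2\le\|E\|^4$. □

The constant in (6) cannot be lowered: equality holds for $n=1$, $Q^*=\delta$, $Q=0$ and $T=0$.

**Theorem 1** *Let $\Theta(Y^*)=0$. Suppose that $\Omega\succeq0$, that $\Phi(Y^*,T_0^*)$ and $\Phi(Y^*,T_1^*)$ are nonsingular, and that*

$$\|D^2h(X)-D^2h(X^*)\|=O(\|X-X^*\|)\quad\text{as }X\to X^*,\qquad h=f,g_1,\dots,g_m. \tag{8}$$

*Then there are $\rho,C>0$ such that, for $\|Y^0-Y^*\|\le\rho$ and any choice of the $T^k$, every step of Algorithm 1 is well defined and*

$$\|Y^{k+1}-Y^*\|\le C\|Y^k-Y^*\|^2\le\tfrac12\|Y^k-Y^*\|.$$

*If (8) is weakened to continuity of the second derivatives at $X^*$, the algorithm is still locally well defined and converges superlinearly.*

**Proof** Let $\omega(e)=\sup\{\|DG(Y)-DG(Y^*)\|:\|Y-Y^*\|\le e\}$. In both cases $\omega(e)\to0$ as $e\to0$, and under (8) we have $\omega(e)=O(e)$.

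There is a constant $\kappa$ such that $\Phi(Y,T)$ has an inverse of norm at most $\kappa$ for all $Y$ near $Y^*$ and all $T\in\mathcal J(X-S)$. Otherwise there would be $Y^\nu\to Y^*$, $T^\nu\in\mathcal J(X^\nu-S^\nu)$ and unit vectors $w^\nu$ with $\Phi(Y^\nu,T^\nu)w^\nu\to0$. By Proposition 1(c), a subsequence would give $\Phi(Y^*,T)w=0$ with $T\in\mathcal J(Q^*)$ and $\|w\|=1$. This contradicts Proposition 1(b) and Lemma 1.

For such $Y$ and $T$, let $\widehat Y$ be the next iterate and put $e=\|Y-Y^*\|$. By Proposition 1(a) and $X^*=P(Q^*)$,

$$\Phi(Y,T)(\widehat Y-Y^*)=\Phi(Y,T)(Y-Y^*)-\Theta(Y)=\begin{pmatrix}DG(Y)(Y-Y^*)-G(Y)\\ P(Q^*)-TQ^*\end{pmatrix}.$$

As $G(Y^*)=0$, the mean value inequality bounds the upper block by $2\omega(e)e$. As $\|X-S-Q^*\|^2\le2e^2$, Lemma 2 bounds the lower block by $2e^2/\delta$. Thus

$$\|\widehat Y-Y^*\|\le2\kappa\bigl(\omega(e)+e/\delta\bigr)e. \tag{9}$$

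For small $e$ the right side is at most $e/2$, so the iterates stay in the neighbourhood and (9) applies at every step. The right side is $o(e)$, and under (8) it is $O(e^2)$. This gives both assertions. □

Theorem 1 of [1] is stated for twice differentiable data, without (8). Some such condition is indispensable, even for convex problems with $C^2$ data.

**Example 1** Let $n=2$, $g(X)=X_{12}$ and $f(X)=\frac12\|X-I\|^2+\frac25|X_{11}-1|^{5/2}$. At the KKT point $Y^*=(I,0,0)$, the operators $\Omega$, $T_0^*$ and $T_1^*$ are all the identity. A null vector of (5) satisfies $K=0$, $H=-A\mu$ and $A^{\mathrm T}A\mu=0$, and hence is zero. So all hypotheses of Theorem 1 other than (8) hold.

For $s>0$, a step from $(\mathrm{Diag}(1+s,1),0,0)$ leads to a point of the same form, with $s$ replaced by

$$s-\frac{s+s^{3/2}}{1+\frac32s^{1/2}}=\frac{s^{3/2}}{2+3s^{1/2}}.$$

The order of convergence is exactly $3/2$.

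Lemma 1 also yields the equivalences between generalized Jacobians in [1, Corollary 1]. Here $\partial_B$ denotes the set of limits of derivatives at nearby points of differentiability, and $\partial_C$ is its convex hull. For this corollary alone we use a consequence of the formula of Malick and Sendov [13]:

$$\{T_0(Q),T_1(Q)\}\subseteq\partial_BP(Q)\subseteq\mathcal J(Q)\qquad(Q\in S^n). \tag{10}$$

**Corollary 1** *Let $\Theta(Y^*)=0$ and $\Omega\succeq0$, and let the second derivatives of $f$ and $g$ be continuous at $X^*$. The following are equivalent:*

*(i) $\Phi(Y^*,T_0^*)$ and $\Phi(Y^*,T_1^*)$ are nonsingular;*

*(ii) $\partial_B\Theta(Y^*)$ contains no singular operator;*

*(iii) $\partial_C\Theta(Y^*)$ contains no singular operator.*

**Proof** The linear map $Y\mapsto X-S$ is onto and $DG$ is continuous at $Y^*$, so $\partial_B\Theta(Y^*)=\{\Phi(Y^*,T):T\in\partial_BP(Q^*)\}$. With (10), this gives (iii) ⇒ (ii) ⇒ (i). Moreover, $\Phi$ is affine in $T$, and the set $\{T:T_0^*\preceq T\preceq T_1^*\}$ is convex and contains $\partial_BP(Q^*)$. Lemma 1 therefore gives (i) ⇒ (iii). □

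## 3 Conclusion

The convergence theorem of [1], with its smoothness requirement made explicit, follows from two elementary facts. When the Lagrangian Hessian is positive semidefinite, the primal and dual parts of a null vector at the solution are themselves null vectors of the two extreme Newton operators. The linearization error of the projection obeys the bound (6), whose constant does not depend on the dimension. Neither nondegeneracy theory nor the general theory of semismooth maps is needed.

## [References]

[1] Li C, Sun W. A nonsmooth Newton-type method for nonlinear semidefinite programming[J]. Journal of Nanjing Normal University: Natural Science, 2008(2): 1-7.

[2] Li C, Sun W. An equivalent condition in convex semidefinite program[J/OL]. www.paper.edu.cn, No. 200802-167.

[3] Flegel M L, Kanzow C. A comparison of three nondegeneracy conditions for semidefinite programs[R]. Preprint 258, University of Würzburg, 2005.

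[4] Chan Z X, Sun D. Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming[J]. SIAM Journal on Optimization, 2008, 19: 370-396.

[5] Sun D. The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications[J]. Mathematics of Operations Research, 2006, 31: 761-776.

[6] Feng F, Ding C, Li X. A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity[J/OL]. arXiv:2402.13814.

[7] Lin H, Luo Z, Zhou S. A semismooth Newton method with spectral correction for sparse nonlinear semidefinite programming[J/OL]. arXiv:2612.48822.

[8] Sun D, Sun J. Semismooth matrix-valued functions[J]. Mathematics of Operations Research, 2002, 27: 150-169.

[9] Bhatia R. Matrix Analysis[M]. New York: Springer, 1997.

[10] Goulart P J, Nakatsukasa Y, Rontsis N. Accuracy of approximate projection to the semidefinite cone[J/OL]. arXiv:1908.01606.

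[11] Qi L. Convergence analysis of some algorithms for solving nonsmooth equations[J]. Mathematics of Operations Research, 1993, 18: 227-244.

[12] Qi L, Sun J. A nonsmooth version of Newton's method[J]. Mathematical Programming, 1993, 58: 353-367.

[13] Malick J, Sendov H S. Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices[J]. Set-Valued Analysis, 2006, 14: 273-293.
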